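# Q-Score Matching Selects a Ground State: Sharp Suboptimality and the Best Denoising Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-score matching (QSM) drives the action by a Langevin diffusion whose score is $\alpha\nabla_aQ$. In the joint state–action model of Psenka et al. (2024), $Q$ is the Q-function of this same diffusion, so it depends on the denoising depth $K$. We ask which policy the fixed point represents, and how deep it should be. When $\alpha$ and $K$ grow in proportion, QSM solves a control problem regularized by Fisher information, and its score converges to that of a Schrödinger ground state. We also determine the worst-case suboptimality over Lipschitz environments, up to constants and for all $\alpha$ and $K$. It is $\min\{1,(K/\alpha)^{1/3}+(\alpha K)^{-1/7}\}$. The best depth is therefore of order $\alpha^{2/5}$, with error $\alpha^{-1/5}$, while infinite depth at fixed $\alpha$ gives the uniform policy. For four natural subclasses of environments, the exponent $1/7$ becomes $1/3$, $1/4$, $1/5$ and $1/6$, and each is sharp.

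## 1 Introduction

A diffusion policy produces an action by running a stochastic sampler, which lets it represent complicated distributions over a continuous space. Psenka et al. (2024) train such a policy from rewards by matching the sampler's score to $\alpha\nabla_aQ$. Their theory has an unusual feature: the action is a second dynamical system, which runs alongside the state and keeps its position as the state moves.

With the state frozen, the sampler has stationary law proportional to $e^{\alpha Q(s,\cdot)}$. This suggests that QSM learns a Boltzmann policy, and that more denoising can only help. But $Q$ depends on the sampler. A fast sampler forgets its starting action, which flattens the function it is supposed to climb. A slow sampler cannot keep up with the state. This leads to our question: **what policy does the QSM fixed point represent, how much return does it lose, and which denoising depth loses the least?**

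The answer separates into two parameters,

$$\lambda=K/\alpha,\qquad m=\alpha K .$$

The first is the weight of an implicit Fisher-information penalty. The second measures how cheaply the action can move. The worst-case loss has exact order $\lambda^{1/3}+m^{-1/p}$, where $p\in\{3,4,5,6,7\}$ depends on how the action enters the dynamics. The loss bounds need no nondegeneracy of the state noise and no regularity of an optimal policy.

Section 2 sets up the model. Section 3 identifies the limiting value and policy. Section 4 gives the sharp bounds, first for deterministic and then for stochastic dynamics, followed by an exactly solvable example. All proofs are in the appendix.

### 1.1 Related work

#### 1.1.1 Diffusion models in reinforcement learning

**Score matching in continuous time.** Hua et al. (2025) add a quadratic score penalty to the model of Psenka et al. They derive a Bellman equation of the form (2) below, prove a policy improvement theorem, and solve the linear–quadratic case. The unpenalized QSM fixed point satisfies the same equation. We study its distance from the unconstrained optimum.

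**Langevin policies.** Ki et al. (2026) sample soft policies by Langevin dynamics, and Luo et al. (2026) prove convergence to the Boltzmann law of a fixed critic. Vu et al. (2026) give matching bounds on how well a diffusion with a given drift Lipschitz constant can localize an action. In our setting the critic responds to the sampler, and the state moves while the sampler runs.

**Collapse of the Q-function.** Tallec et al. (2019) show that $Q$ loses its dependence on the action as the time step vanishes. Entropy regularization then leads to a Gibbs law in the advantage rate (Wang et al., 2020; Jia and Zhou, 2023). For QSM we obtain a ground state in its place.

#### 1.1.2 Stochastic optimal control

**Controls with inertia.** Treating the action as a state goes back at least to Barron et al. (1984), and Kim et al. (2021) use it for Q-learning. For deterministic systems, Cho and Kim (2024) prove a convergence rate as the action's speed limit grows, assuming regularity of an optimal control. For degenerate diffusions, Barles and Jakobsen (2005) bound the effect of a switching cost $k$ by $Ck^{1/3}$. Jakobsen et al. (2019) bound the effect of holding actions for time $h$ by $Ch^{1/4}$. These are upper bounds for other restrictions on the control. We know of no earlier sharp bounds for (2).

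Our upper bounds adapt the strategy of Krylov (2000) and of Barles and Jakobsen, which is to smooth a supersolution. Our lower bounds balance a transition cost against an oscillation period, as in the variational problems of Müller (1993).

**Ground states.** The link between principal eigenvalues, Fisher information and quadratic control is classical (Donsker and Varadhan, 1975; Holland, 1978). Recent uses of Schrödinger operators in learning and control include Claisse et al. (2023), Claeys et al. (2026), and Halmos and Hanin (2026). Singular perturbation theory (Alvarez and Bardi, 2001) predicts the form of our limit equation. We add its identification with QSM, convergence of the score, and a sharp rate that is uniform in $\lambda$.

## 2 Problem formulation

### 2.1 Notation

States lie in $\mathbb R^n$ and actions in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. This is the Euclidean model with coefficients periodic in the action. Controls in the box $[-1,1]^d$ are included through the folding map $j(a)=1-2|a|/\pi$ for $a\in[-\pi,\pi]$, applied to each coordinate.

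The discount rate is $\rho=\log(1/\gamma)$. We fix $\ell>0$ such that

$$\omega:=\ell+\ell^2/2<\rho .$$

This is the usual condition for value functions to be Lipschitz. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $n,d,\rho,\ell$. Matrices carry the Frobenius norm, and $\operatorname{osc}=\sup-\inf$.

### 2.2 Definitions

An *environment* is a triple of $\ell$-Lipschitz functions $F(s,a)$, $\Sigma(s,a)$, $r(s)$ with $|F|,|\Sigma|\le\ell$ and $0\le r\le1$. A score $\Psi$ and a *depth* $K>0$ determine the dynamics

$$ds=F(s,a)\,dt+\Sigma(s,a)\,dB^s,\qquad da=K\Psi(s,a)\,dt+\sqrt{2K}\,dB^a, \tag{1}$$

with independent Brownian motions. The return is $Q^\Psi(s,a)=\mathbb E\int_0^\infty e^{-\rho t}r(s_t)\,dt$. A *QSM fixed point* is a score with $\Psi=\alpha\nabla_aQ^\Psi$. The pairs $(\alpha,K)$ cover every constant gain and every constant isotropic action noise in the original model.

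For a function $U$ of $s$, or of $(s,a)$, write

$$\mathcal L^aU=F\cdot D_sU+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top D_s^2U),\qquad A[U]=r+\mathcal L^aU-\rho U,$$

$$G[U]=K\Delta_aU+m|\nabla_aU|^2=\lambda\,\frac{\Delta_ae^{\alpha U}}{e^{\alpha U}} .$$

Thus $A[U]$ is the advantage rate. Substituting $\Psi=\alpha\nabla_aQ$ into the policy evaluation equation gives

$$A[Q]+G[Q]=0. \tag{2}$$

**Proposition 2.1.** *Equation (2) has a unique bounded Lipschitz viscosity solution $Q=Q_{\alpha,K}$, and*

$$Q(s,a)=\sup_u\ \mathbb E\int_0^\infty e^{-\rho t}\Big(r(s_t)-\frac{|u_t|^2}{4m}\Big)dt,\qquad da=u\,dt+\sqrt{2K}\,dB^a, \tag{3}$$

*where $u$ is progressively measurable. Every bounded Lipschitz QSM fixed point has return $Q$. If $\Sigma\Sigma^\top$ is uniformly positive definite, then $\alpha\nabla_aQ$ is such a fixed point. Adding independent state noise of size $\varepsilon$ changes $Q$ by at most $C\varepsilon$.*

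In a degenerate environment, $Q$ is therefore the vanishing-noise limit of fixed-point returns, and we take it as the QSM return. The associated policy is $\pi(a|s)\propto e^{\alpha Q(s,a)}$.

Our benchmark is $V^*(s)$, the best return over all progressively measurable action processes. It solves $\max_aA[V^*]=0$, and (3) shows that $Q\le V^*$.

### 2.3 Time discretization

Suppose each environment step has length $\Delta t$. During that step the policy takes $N$ Langevin steps $a\leftarrow a+h\Psi+\sqrt{2h}\,z$, starting from the previous action. This is a two-scale Euler scheme for (1) with $K=Nh/\Delta t$, which explains the name depth. Our theorems concern the continuous model (1).

## 3 The fixed point as a ground state

For $P\in C(\mathbb T^d)$, let $\Lambda(P)$ be the top eigenvalue of $\lambda\Delta+P$. Its positive eigenfunction $\psi$ is the *ground state*. The Rayleigh principle gives

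$$\Lambda(P)=\sup_{\|\varphi\|_2=1}\int\big(P\varphi^2-\lambda|\nabla\varphi|^2\big)=\sup_\mu\Big\{\int P\mu-\frac\lambda4\int|\nabla\log\mu|^2\mu\Big\}, \tag{4}$$

where $\mu$ ranges over smooth positive probability densities. Let $V_\lambda(s)$ be the bounded viscosity solution of

$$\Lambda\big(A[V_\lambda](s,\cdot)\big)=0. \tag{5}$$

This is the soft Bellman equation with a Fisher-information penalty in place of the entropy bonus.

**Theorem 3.1 (Value).** *If $\lambda\le1\le m$, then*

$$\|Q_{\alpha,K}-V_\lambda\|_\infty\le Cm^{-1/7},\qquad 0\le V^*-V_\lambda\le C\lambda^{1/3}.$$

*The exponent $1/7$ improves to $1/6$ if $\Sigma$ does not depend on $a$, and to $1/4$ if $\Sigma=0$.*

**Theorem 3.2 (Policy).**

*(a) Let $\Sigma\Sigma^\top$ be uniformly positive definite. Fix $\lambda\in(0,1]$, and let $\psi_s$ be the ground state of $\lambda\Delta_a+A[V_\lambda](s,\cdot)$. As $\alpha\to\infty$ with $K=\lambda\alpha$,*

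$$\alpha\nabla_aQ_{\alpha,K}\longrightarrow\nabla_a\log\psi_s\quad\text{in }L^2_{\rm loc}(\mathbb R^n\times\mathbb T^d).$$

*If also $\Sigma$ does not depend on $a$, then $\pi\to\psi_s/\int\psi_s$ in $L^1_{\rm loc}$.*

*(b) In every environment, if $\alpha$ is fixed and $K\to\infty$, then $\pi$ converges uniformly to the uniform density.*

The proofs are in Appendices A.4 and A.5.

The maximizer in (4) is proportional to $\psi^2$, whereas QSM samples from $\psi$. The two are consistent: integrating the eigenvalue equation gives $\int P\psi/\int\psi=\Lambda(P)$. So the policy $\psi$ earns, with no penalty, exactly what $\psi^2$ earns after paying for its Fisher information.

## 4 Sharp suboptimality and the choice of depth

Call an environment *control-affine* if $F=F_0(s)+F_1(s)j(a)$ and $\Sigma$ does not depend on $a$. For a class $\mathcal E$ of environments, define the worst-case loss

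$$R_{\mathcal E}(\alpha,K)=\sup_{\mathcal E}\ \sup_{s,a}\ \big(V^*(s)-Q_{\alpha,K}(s,a)\big).$$

In this section $n\ge3$ and $d\ge1$. The upper bounds hold for every $n$.

### 4.1 Non-stochastic setting

**Theorem 4.1 (Deterministic dynamics).** *For all $\alpha,K>0$,*

$$R_{\mathcal E}(\alpha,K)\asymp\min\Big\{1,\ (K/\alpha)^{1/3}+(\alpha K)^{-1/p}\Big\}, \tag{6}$$

*with $p=3$ for control-affine environments with $\Sigma=0$, and $p=4$ for all environments with $\Sigma=0$.*

Here is the intuition. A Lipschitz environment can pay a reward rate $\delta$ for following a signal that changes sign every $\delta$ units of time. Each switch is then worth $\delta^2$.

By (3), a switch lasting time $t$ costs about $1/(mt)+Mt$, where $M$ is the rate of loss in transit. The cheapest switch therefore costs $\sqrt{M/m}$. In the affine example $M=\delta$, while a nonlinear drift can enforce $M=1$. Equating cost and worth gives $p=3$ and $p=4$.

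### 4.2 Stochastic setting

**Theorem 4.2 (Stochastic dynamics).** *Formula (6) holds with $p=5$ for control-affine environments, with $p=6$ for environments in which $\Sigma$ does not depend on $a$, and with $p=7$ for all environments.*

A diffusing state crosses a distance $\delta$ in time $\delta^2$, so a switch is now worth only $\delta^3$. The cases $M=\delta$ and $M=1$ give $p=5$ and $p=6$. If the action controls the noise, intermediate actions can also shake the state off a kink of the reward. This makes $M=1/\delta$ and gives $p=7$.

Theorems 4.1 and 4.2 are proved in Appendices A.6 and A.7. Taking $\lambda$ small in their lower bounds shows that the three exponents of $m$ in Theorem 3.1 are optimal too. Balancing the two terms in (6) gives the best depth.

**Corollary 4.3 (Best depth).** *As $\alpha\to\infty$, we have $\inf_KR_{\mathcal E}(\alpha,K)\asymp\alpha^{-2/(p+3)}$. A choice $K(\alpha)$ attains this order if and only if it is within constant factors of $\alpha^{(p-3)/(p+3)}$.*

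| Environments | $p$ | Best depth | Loss |
|---|---|---|---|
| Deterministic, control-affine | 3 | $1$ | $\alpha^{-1/3}$ |
| Deterministic | 4 | $\alpha^{1/7}$ | $\alpha^{-2/7}$ |
| Stochastic, control-affine | 5 | $\alpha^{1/4}$ | $\alpha^{-1/4}$ |
| Noise independent of the action | 6 | $\alpha^{1/3}$ | $\alpha^{-2/9}$ |
| All | 7 | $\alpha^{2/5}$ | $\alpha^{-1/5}$ |

### 4.3 Pedagogical reduction to two peaks

Remove the state and let the reward rate depend directly on $a\in\mathbb T$. Appendix A.7 embeds such problems in our model, up to a constant factor in $\alpha$. Take

$$f(a)=\cos^2a+b\cos a,\qquad b=\sqrt\lambda+\rho/\sqrt m\le1 .$$

This reward has two peaks, at $0$ and $\pi$, with heights $1+b$ and $1-b$. The fixed-point equation $\rho q=f+Kq''+m(q')^2$ has the exact solution

$$q(a)=\frac1\rho+\frac{\cos a}{\sqrt m},\qquad\text{so that}\qquad\pi(a)\propto\exp\big(\cos a/\sqrt\lambda\big).$$

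For small $b$ the peaks are nearly tied. Yet the policy is unimodal, and the second peak is its *least likely action*, with relative density at most $e^{-2/b}$.

For comparison, take $K\ge1$, so that $b\asymp\sqrt\lambda$. Both QSM and the Boltzmann policy proportional to $e^{f/b}$ then lose order $b$. The Boltzmann policy gives the second peak relative density $e^{-2}$. Hence QSM can discard a nearly optimal mode that entropy regularization keeps at comparable cost.

## 5 Conclusion

In the joint state–action model, denoising depth changes the objective that QSM optimizes. The ratio $K/\alpha$ acts as a Fisher-information penalty, and the product $\alpha K$ sets the cost of moving the action. The two effects add, and together they determine a finite best depth.

These results describe the fixed point, and make no claim that training reaches it. They also do not cover samplers that restart from fresh noise at every environment step, as the practical algorithm of Psenka et al. does. Finally, the bounds are worst-case statements whose extremal environments depend on $(\alpha,K)$. The sharp exponents for smoother environments remain open.

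## A Proofs

**A guide to the proofs.** Sections A.2 and A.3 supply the tools for Theorem 3.1. The control-affine bounds in A.6 and the lower bounds in A.7 use only A.1.

### A.1 Preliminaries and proof of Proposition 2.1

**Coupling.** Drive two states with the same noise and with actions that differ by $e_t$. Let $X_t$ be the difference of the states. Itô's formula gives

$$\tfrac d{dt}\mathbb E|X_t|^2\le2\omega\,\mathbb E\big(|X_t|^2+|e_t|^2\big). \tag{7}$$

If $\Sigma$ does not depend on $a$ and $X_0=0$, it gives the sharper bound

$$\|X_t\|_{L^2}\le\ell\int_0^te^{\omega(t-t')}\|e_{t'}\|_{L^2}\,dt'. \tag{8}$$

**Proof of Proposition 2.1.** Let $Q_N$ be the value in (3) with $|u|\le N$. By dynamic programming and comparison (Fleming and Soner, 2006; Crandall et al., 1992), it is the unique bounded continuous viscosity solution of (2) with $m|\nabla_aQ|^2$ replaced by

$$\sup_{|u|\le N}\big(u\cdot\nabla_aQ-|u|^2/4m\big).$$

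Use the same control from two starting points. Then (7) shows that $Q_N$ is Lipschitz with constant $L=\ell/(\rho-\omega)$. For $N\ge2mL$ the truncation is inactive, so $Q_N$ solves (2).

Conversely, any bounded Lipschitz solution of (2) solves the truncated equation for large $N$. This proves uniqueness, and also (3) for bounded controls. Any control of finite cost is a limit of its truncations, so (3) holds in general.

If $\Psi$ is a bounded Lipschitz fixed point, then $Q^\Psi$ is a bounded continuous viscosity solution of its linear evaluation equation. At a contact point, a test function has action gradient $\Psi/\alpha$. Hence $Q^\Psi$ solves the truncated equation for large $N$, and equals $Q$.

In the uniformly elliptic case, fact (F2) below shows that $\alpha\nabla_aQ$ is bounded and Lipschitz. Itô's formula shows that its return is $Q$. Finally, extra noise of size $\varepsilon$ adds $n\varepsilon^2$ to the right side of (7), so it changes every return by at most $C\varepsilon$. ∎

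**The eigenvalue.** By (4), $\Lambda$ is convex and monotone, commutes with adding constants, and satisfies $\Lambda(0)=0$. Integrating against the ground state gives Barta's inequalities: for positive $\phi\in C^2(\mathbb T^d)$,

$$\min\big(P+\lambda\Delta\phi/\phi\big)\le\Lambda(P)\le\max\big(P+\lambda\Delta\phi/\phi\big). \tag{9}$$

Since $\Lambda(P)-\Lambda(P')\le\max(P-P')$, equation (5) satisfies the same structure conditions as the Bellman equation for $V^*$. Comparison, existence and stability therefore hold (Crandall et al., 1992).

The solution $V_\lambda$ is $L$-Lipschitz. Indeed, suppose $V_\lambda(x)-V_\lambda(y)-L|x-y|$ has a positive supremum. Ishii's lemma, with the usual penalty at infinity, gives $\rho(V_\lambda(x)-V_\lambda(y))\le(\ell+\omega L)|x-y|+o(1)$ at approximate maximizers. This is impossible because $\ell+\omega L=\rho L$.

We use two standard facts about the equations for $Q$, $V_\lambda$ and $V^*$.

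- **(F1) Comparison.** If a bounded Lipschitz $C^2$ function $U$ makes the left side of one of these equations at most a constant $\eta$, then the solution is at most $U+\eta/\rho$.
- **(F2) Regularity.** A bounded Lipschitz solution of a uniformly elliptic convex Bellman equation with uniformly Lipschitz coefficients is $C^{2,\beta}$ for some $\beta>0$, uniformly on unit balls (Evans–Krylov theory; Caffarelli and Cabré, 1995, Chapters 6 and 8).

### A.2 A smoothing operator

Fix $\delta\in(0,1]$, and let $g_\delta$ be the density of $N(0,\delta^2I)$. For a bounded $L$-Lipschitz function $W$ on $\mathbb R^n$, set

$$SW(x)=-\delta\log\int e^{-W(y)/\delta}g_\delta(x-y)\,dy .$$

Let $\langle\cdot\rangle=\langle\cdot\rangle_{W,x}$ denote the average over $y$ with weight proportional to this integrand. The operator $S$ is a soft inf-convolution, and it replaces Krylov's shaking of the coefficients. Part (iii) below uses the integration by parts behind the variance inequality of Brascamp and Lieb (1976).

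**Lemma A.1.**

1. *$SW$ is smooth and $L$-Lipschitz, with $|SW-W|\le C\delta$ and $|D^2SW|\le C/\delta$.*
2. *For $i=0,1,2$ and bounded $f$, we have $|D_x^i\langle f\rangle|\le C\delta^{-i}\|f\|_\infty$. If $W'$ is also bounded and $L$-Lipschitz, then $|D^i(SW-SW')|\le C\delta^{-i}\|W-W'\|_\infty$.*
3. *If $W\in C_b^2$ and $|a-b|\le\delta$, then $A[SW](x,b)\le\langle A[W](\cdot,a)\rangle+C\delta$.*
4. *If $U(s,a)\in C^2_b$ is $L$-Lipschitz in $s$ and $S$ is applied for each $a$, then $G[SU]\le\langle G[U]\rangle$.*

We refer to these parts as (i)–(iv).

*Proof.* Put $z=(y-x)/\delta$. Since $|W(y)-W(x)|\le L\delta|z|$, we have $|SW-W|\le C\delta$, and the weighted density of $z$ is at most $Ce^{L|z|}g_1(z)$. So the moments of $z$ are bounded. Differentiation gives

$$DSW=\langle DW\rangle,\qquad D^2SW=\frac{I-\operatorname{Cov}z}{\delta}, \tag{10}$$

which proves (i). For $i=1,2$ it also gives

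$$D_x^i\langle f\rangle=\delta^{-i}\big\langle(f-\langle f\rangle)(z-\langle z\rangle)^{\otimes i}\big\rangle .$$

Together with $SW-SW'=\int_0^1\langle W-W'\rangle_{W'+t(W-W'),x}\,dt$, this proves (ii).

For (iii), the reward, discount and drift terms on the two sides differ by at most $C\delta$. This follows from (10) and $\langle|y-x|\rangle\le C\delta$.

For the diffusion term, let $\xi$ be a column of $\Sigma(x,b)$, and let $v(y)$ be the same column of $\Sigma(y,a)$. Define

$$\Phi=\frac W\delta+\frac{|y-x|^2}{2\delta^2},\qquad N=v\cdot D\Phi-\operatorname{div}v .$$

Integration by parts against $e^{-\Phi}$ gives

$$\langle Nf\rangle=\langle v\cdot Df\rangle,\qquad\langle N^2\rangle=\langle v\cdot D^2\Phi\,v\rangle+\langle\operatorname{tr}(Dv\,Dv)\rangle .$$

The second identity extends from smooth to Lipschitz $v$ by mollification. Now expand

$$0\le\big\langle(N-\xi\cdot(y-\langle y\rangle)/\delta^2)^2\big\rangle$$

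and use (10). The result is

$$\xi\cdot D^2SW(x)\,\xi\le\langle v\cdot D^2W\,v\rangle+\frac{\langle|v-\xi|^2\rangle}\delta+\delta\langle\operatorname{tr}(Dv\,Dv)\rangle .$$

Summed over the columns, the last two terms are at most $C\delta$. This proves (iii).

For (iv), we have $\nabla_aSU=\langle\nabla_aU\rangle$ and $\Delta_aSU=\langle\Delta_aU\rangle-\delta^{-1}\operatorname{tr}\operatorname{Cov}(\nabla_aU)$. Jensen's inequality finishes the proof. ∎

### A.3 Oscillation in the action

**Lemma A.2.** *If $m\ge1$, then $\operatorname{osc}_aQ(s,\cdot)\le Cm^{-1/3}$. If $\Sigma$ does not depend on $a$, the bound is $Cm^{-1/2}$.*

*Proof.* Let $a$ maximize $Q(s,\cdot)$, and take $h\in[-\pi,\pi]^d$ and $\tau\in(0,1]$. Given a control $u$ from $(s,a)$ in (3), use $u\mp(h/\tau)\mathbf 1_{[0,\tau]}$ from $(s,a\pm h)$.

The new actions are within $|h|$ of the old one before time $\tau$, and agree with it afterwards. So the rewards change by at most $C\tau^\theta$. Here $\theta=1/2$ by (7), and $\theta=1$ when (8) applies. The cross terms in the two control costs cancel, so

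$$Q(s,a+h)+Q(s,a-h)-2Q(s,a)\ge-C\big(\tau^\theta+1/(m\tau)\big).$$

Both differences $Q(s,a\pm h)-Q(s,a)$ are nonpositive, so each satisfies this lower bound. Take $\tau=m^{-1/(1+\theta)}$. ∎

**Lemma A.3.** *Let $N\ge1$, and let $\phi\in C^2(\mathbb T^d)$ be positive with $\Delta\phi\le N\phi$.*

*(a) If also $\Delta\phi\ge-N\phi$, then $\operatorname{osc}\log\phi\le C\sqrt N$.*

*(b) If $\log\phi$ is $L\alpha$-Lipschitz with $\alpha\ge1$, then $\operatorname{osc}\log\phi\le C(\sqrt N+\log2\alpha)$.*

*Proof.* For $t\le1$, the maximum and minimum of the heat kernel on the torus have ratio at most $e^{C/t}$. Hence, for all $a,b$,

$$\phi(a)\ge e^{-Nt}(e^{t\Delta}\phi)(a)\ge e^{-Nt-C/t}(e^{t\Delta}\phi)(b).$$

In case (a), $(e^{t\Delta}\phi)(b)\ge e^{-Nt}\phi(b)$. In case (b), restricting to displacements of at most $1/\alpha$ gives $(e^{t\Delta}\phi)(b)\ge c\alpha^{-d}\phi(b)$. Take $t=N^{-1/2}$. ∎

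### A.4 Proof of Theorem 3.1

Replace $\Sigma$ by $(\Sigma,\varepsilon I)$ with $0<\varepsilon\le1$. By (F2), both $Q$ and $V_\lambda$ then belong to $C_b^2$. No constant below depends on $\varepsilon$, and we let $\varepsilon\to0$ at the end. Put $\sigma=\sup|(\Sigma,\varepsilon I)|$, and choose parameters as follows.

| Original noise | $\delta$ | $M$ | $k=\sqrt{M/m}$ |
|---|---|---|---|
| Zero | $m^{-1/4}$ | $1$ | $m^{-1/2}$ |
| Independent of $a$ | $m^{-1/6}$ | $1$ | $m^{-1/2}$ |
| General | $m^{-1/7}$ | $1/\delta$ | $m^{-3/7}$ |

In each row $k/\delta+\sigma^2k/\delta^2\le C\delta$ once $\varepsilon^2\le\delta$. Consequently,

$$|D_s^if|\le Ck\delta^{-i}\ \ (i=0,1,2)\quad\Longrightarrow\quad|f|+|(\mathcal L^a-\rho)f|\le C\delta. \tag{11}$$

**Step 1: $V_\lambda\le Q+C\delta$.** Set $U=Q$ in the first two rows, and $U=SQ$ in the third. The function $U$ is $L$-Lipschitz in each variable. By Lemma A.1, $|U-Q|\le C\delta$ and $A[U]+G[U]\le C\delta$.

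We claim that $\operatorname{osc}_aU\le Ck$. In the first two rows this is Lemma A.2. In the third, Lemma A.1(i) gives $|A[U]|\le C/\delta$. So $\phi=e^{\alpha U(s,\cdot)}$ satisfies $\Delta\phi\le(CM/\lambda)\phi$. Since $\alpha^2\lambda=m$ and $\alpha\ge\sqrt m\ge1$, Lemma A.3(b) gives

$$\operatorname{osc}_aU\le C\sqrt{M/m}+C\frac{\log2\alpha}\alpha\le Ck+C\alpha^{-6/7}\le Ck .$$

Now smooth again, and put $\widetilde U=SU$ and $W=\widetilde U(\cdot,0)$. Parts (iii) and (iv) of Lemma A.1 give $A[\widetilde U]+G[\widetilde U]\le C\delta$. Part (ii) and the claim allow us to apply (11) to $W-\widetilde U(\cdot,a)$. Therefore

$$A[W]+\lambda\frac{\Delta_ae^{\alpha\widetilde U}}{e^{\alpha\widetilde U}}\le C\delta .$$

By (9), $\Lambda(A[W](s,\cdot))\le C\delta$. Comparison gives $V_\lambda\le W+C\delta\le Q+C\delta$.

**Step 2: $Q\le V_\lambda+C\delta$.** Now put $W=SV_\lambda$. Lemma A.1(iii), with the convexity and monotonicity of $\Lambda$, gives $\Lambda(A[W](y,\cdot))\le C\delta$.

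The potential $A[W](y,\cdot)$ has oscillation at most $CM$. In the first two rows this holds because its second-order term does not depend on $a$. In the third it follows from Lemma A.1(i).

Let $\phi_y$ be the ground state of this potential, scaled to have maximum 1, and set $q(y,a)=\alpha^{-1}\log\phi_y(a)$. The eigenvalue lies between the extremes of the potential, so $|\Delta\phi_y|\le(CM/\lambda)\phi_y$. Lemma A.3(a) and the eigenvalue equation give

$$|q|\le Ck,\qquad A[W]+G[q]\le C\delta .$$

Define

$$U(x,a)=SW(x)+\langle q(\cdot,a)\rangle_{W,x}.$$

The potentials are Lipschitz in $a$, uniformly in $y$, so Schauder estimates and Lemma A.1 show that $U\in C_b^2$.

The weights do not depend on $a$, so Jensen's inequality gives $G[U]\le\langle G[q]\rangle$. Parts (ii) and (iii) of Lemma A.1, together with (11), give $A[U]\le\langle A[W]\rangle+C\delta$. Adding these, $A[U]+G[U]\le C\delta$. Comparison yields $Q\le U+C\delta\le V_\lambda+C\delta$.

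**Step 3: the cost of the Fisher penalty.** Since $\Lambda(P)\le\max P$, comparison gives $V_\lambda\le V^*$.

For the other direction, take $\delta=\lambda^{1/3}$. Given $b\in\mathbb T^d$, choose $\varphi$ supported within distance $\delta$ of $b$, with $\|\varphi\|_2=1$ and $\|\nabla\varphi\|_2\le C/\delta$. By (4) and (5),

$$\int A[V_\lambda](y,a)\,\varphi(a)^2\,da\le C\lambda/\delta^2\quad\text{for every }y.$$

Integrating Lemma A.1(iii) against $\varphi(a)^2$ gives $A[SV_\lambda](x,b)\le C(\delta+\lambda/\delta^2)$ for all $x,b$. Comparison yields $V^*\le V_\lambda+C\lambda^{1/3}$. ∎

### A.5 Proof of Theorem 3.2

Part (b) follows from Lemma A.2, because $\alpha\operatorname{osc}_aQ\le C\alpha(\alpha K)^{-1/3}\to0$.

For (a), write $V=V_\lambda$ and $P_s=A[V](s,\cdot)$, and normalize ground states in $L^2$.

**Regularity in the state.** The top eigenvalue is simple. By the implicit function theorem, $P\mapsto\psi[P]$ is a smooth map of $C(\mathbb T^d)$ into itself, and the derivative of $\Lambda$ at $P$ is integration against $\psi[P]^2$. Hence

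$$0=\Lambda(P_{s+h})-\Lambda(P_s)=\int(P_{s+h}-P_s)\,\mu_{s,h},\qquad\mu_{s,h}=\int_0^1\psi[P_s+t(P_{s+h}-P_s)]^2\,dt .$$

By (F2), this is a linear uniformly elliptic equation for the difference quotient $(V(\cdot+h)-V)/|h|$. Its coefficients are locally Hölder and its right side is bounded, uniformly for small $h$. Interior $W^{2,2}$ estimates give $V\in W^{3,2}_{\rm loc}$.

Locally, $\|\psi_{s+h}-\psi_s\|_\infty$ is at most a constant times $|h|+|D^2V(s+h)-D^2V(s)|$. So $D_s\psi\in L^2_{\rm loc}$.

**An energy identity.** Let $e=\alpha Q-\log\psi_s$. Subtracting the eigenvalue equation from (2) gives

$$\lambda\big(\Delta_ae+2\nabla_a\log\psi\cdot\nabla_ae+|\nabla_ae|^2\big)=(\rho-\mathcal L^a)(Q-V).$$

Multiply by $\chi(s)\psi^2$, where $0\le\chi\in C_c^\infty$. The first two terms form a divergence in $a$, so

$$\lambda\iint\chi\psi^2|\nabla_ae|^2=\iint\chi\psi^2(\rho-\mathcal L^a)(Q-V).$$

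Integrate by parts once in $s$. The right side becomes

$$\iint\big[\rho\chi\psi^2(Q-V)+B\cdot D_s(Q-V)\big],$$

where $B$ is a compactly supported $L^2$ vector field that does not depend on $\alpha$.

By Theorem 3.1, $Q-V\to0$ uniformly. Its gradient is bounded by $2L$, and so tends weakly to zero in $L^2_{\rm loc}$. The right side therefore tends to zero. Since $\psi$ is locally bounded below, $\nabla_ae\to0$ in $L^2_{\rm loc}$.

If $\Sigma$ does not depend on $a$, Lemma A.2 gives $\alpha\operatorname{osc}_aQ\le C/\sqrt\lambda$. So $e$ minus its action average is locally bounded, uniformly in $\alpha$. It tends to zero in $L^2_{\rm loc}$ by the Poincaré inequality. Exponentiating and normalizing gives the convergence of $\pi$. ∎

### A.6 Upper bounds in Theorems 4.1 and 4.2

The loss is at most $1/\rho$, so we may assume $\lambda\le1\le m$. The cases $p=4,6,7$ follow from Theorem 3.1.

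Consider a control-affine environment. Its coefficients, and hence $Q$, are even in each action coordinate. We may therefore take both the initial action $a_0$ and a competing action process $a_t^*$ in $[0,\pi]^d$, where $j$ is affine. For $\tau,h\in(0,1]$, define

$$\dot b=(a^*-b)/\tau,\quad b_0=a_0,\qquad\qquad d\xi=-Kh^{-2}\xi\,dt+\sqrt{2K}\,dB^a,\quad\xi_0=0 .$$

Then $b_t\in[0,\pi]^d$ and $\mathbb E|\xi_t|^2\le dh^2$. The action $b+\xi$ is admissible in (3), with control cost at most

$$C\big(1/(m\tau^2)+\lambda/h^2\big).$$

By (7), its reward is within $Ch$ of the reward of $b$.

It remains to compare $b$ with $a^*$. Let $s$ and $s^*$ be the corresponding states, and put $X=s^*-s$. Then

$$dX=\big(F(s^*,b)-F(s,b)\big)dt+\big(\Sigma(s^*)-\Sigma(s)\big)dB^s+dI,\qquad I_t=-\frac{2\tau}\pi\int_0^tF_1(s^*)\,db .$$

Mollify $F_1$ at scale $\eta$. This changes $I_t$ by at most $C\eta t$, and the mollified function has first and second derivatives bounded by $C$ and $C/\eta$. Integration by parts and Itô's formula give

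$$\|I_t\|_{L^2}\le C(1+t)\big(\eta+\tau+\|\Sigma\|_\infty^2\,\tau/\eta\big).$$

Optimizing in $\eta$ gives $\|I_t\|_{L^2}\le C(1+t)\zeta$. Here $\zeta=\tau$ if $\Sigma=0$, and $\zeta=\sqrt\tau$ otherwise.

Put $\omega'=(\omega+\rho)/2$. Itô's formula and Young's inequality give

$$\tfrac d{dt}\mathbb E|X-I|^2\le2\omega'\,\mathbb E|X-I|^2+C\,\mathbb E|I|^2 .$$

Thus $\|X_t\|_{L^2}\le C\zeta e^{\omega't}$, and the two rewards differ by at most $C\zeta$. Taking the supremum over $a^*$ yields

$$V^*-Q\le C\Big(h+\frac\lambda{h^2}+\zeta+\frac1{m\tau^2}\Big).$$

Take $h=\lambda^{1/3}$. The choice $\tau=m^{-1/3}$ gives $p=3$ when $\Sigma=0$. The choice $\tau=m^{-2/5}$ gives $p=5$ otherwise. ∎

### A.7 Lower bounds in Theorems 4.1 and 4.2

We use three state coordinates $(x,y,z)$ and one action coordinate. All other coordinates have no effect.

**Rewards that depend on the action.** Let $f(x,y,a)$ satisfy $|f|\le2$ and have Lipschitz constant at most 10. Fix a smooth bounded nondecreasing Lipschitz function $\vartheta$ with $\vartheta(z)=z$ on $[-2,2]$. Set

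$$dz=\kappa\big(f-\vartheta(z)\big)dt,\qquad r=\tfrac12+\kappa\vartheta(z).$$

Here $\kappa=\kappa(\ell)>0$ is small enough that all the examples below are environments. From $z_0=0$, the process $z$ stays in $[-2,2]$, and

$$\int_0^\infty e^{-\rho t}r\,dt=\frac1{2\rho}+c_0\int_0^\infty e^{-\rho t}f\,dt,\qquad c_0=\frac{\kappa^2}{\rho+\kappa}.$$

By (3), $V^*-Q=c_0(v-q)$ at $z=0$. Here $v$ and $q$ are the optimal value and the QSM value for the reward rate $f$, with $\alpha$ replaced by $c_0\alpha$. This replacement changes $m$ and $\lambda$ by fixed factors, so we rename them and work with $f$ directly. The proofs in A.1 apply unchanged to such rewards.

**The term $\lambda^{1/3}$.** Freeze $x$ and $y$, and take $f=j(a)-1=-2|a|/\pi$. This environment belongs to all five classes, and $v=0$. Applying (9) with $\phi=e^{\alpha q}$ gives $\rho\min q\le\Lambda(f)$.

Let $\|\varphi\|_2=1$ and $N=\|\varphi'\|_2$. Then $\varphi^2\le1+2N$. So at least half the mass of $\varphi^2$ lies where $|a|\ge1/(4+8N)$. By (4),

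$$-\Lambda(f)\ge\inf_{N\ge0}\Big(\lambda N^2+\frac c{1+2N}\Big)\ge c\min\{1,\lambda^{1/3}\}. \tag{12}$$

**The term $m^{-1/p}$: construction.** Let $\eta\in(0,1)$ be a small constant, to be fixed last, and put

$$\delta=\big(\eta/\max\{m,1\}\big)^{1/p}.$$

We will find a loss of at least $c\delta$. If $\lambda\ge\delta^3$, then (12) already provides it. So assume $\lambda<\delta^3$, which means $K=\sqrt{\lambda m}\le\delta^{3/2}\sqrt m$.

Put $w(y)=\sqrt{\delta^2+\sin^2y}$ and $\chi=\delta^2/w^2$. With independent Brownian motions $B$ and $B'$, the five examples are:

| $p$ | $dx$ | $dy$ | $f$ |
|---|---|---|---|
| 3 | $\kappa\,dt$ | $0$ | $\delta\sin(x/\delta)\,j(a)$ |
| 4 | $\kappa\,dt$ | $0$ | $\delta\sin(x/\delta)\cos a-\sin^2a$ |
| 5 | $\kappa\,dB$ | $0$ | $\delta\sin(x/\delta)\,j(a)$ |
| 6 | $\kappa\,dB$ | $0$ | $\delta\sin(x/\delta)\cos a-\sin^2a$ |
| 7 | $\kappa\,dB$ | $\kappa\lvert\sin a\rvert\,dB'$ | $\delta\chi(y)\sin(x/\delta)\cos a-\lvert\sin y\rvert$ |

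Since $|\delta\chi'|\le2$, each $f$ satisfies the required bounds. Each example lies in the class associated with its value of $p$.

Start at $y=0$. Play $a=0$ when $\sin(x/\delta)\ge0$, and $a=\pi$ otherwise. Then $y$ stays at $0$, and the reward rate is $\delta|\sin(x/\delta)|$. Averaging the starting point over one period shows that some $x_0$ satisfies

$$v(x_0,0)\ge\frac{2\delta}{\pi\rho}. \tag{13}$$

Let $\mathcal L_x$ be the generator of $x$, and let $g$ be the sinusoid that solves $(\rho-\mathcal L_x)g=\delta\sin(x/\delta)$. Its amplitude $\Gamma$ is at most $\delta^2/\kappa$ for $p\le4$, and at most $2\delta^3/\kappa^2$ for $p\ge5$. Since $m\delta^p\le\eta$,

$$m\Gamma^2\le\begin{cases}C\eta\delta,&p=3,5,\\ C\eta,&p=4,6,\\ C\eta/\delta,&p=7,\end{cases}\qquad\quad K\Gamma\le C\sqrt\eta\,\delta,\qquad\Gamma\le C\eta^{1/7}\delta. \tag{14}$$

These constants do not depend on $\eta$. In each case we now exhibit a smooth periodic function $U\le\Gamma$ with

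$$\mathcal R:=f+\mathcal L^aU-\rho U+mU_a^2+KU_{aa}\le\delta/4+C\sqrt\eta\,\delta. \tag{15}$$

**Cases $p=3,5$.** Take $U=g(x)\cos a$. Since $|j(a)-\cos a|\le1/4$,

$$\mathcal R\le\delta/4+m\Gamma^2+K\Gamma ,$$

and (14) gives (15).

**Cases $p=4,6$.** The same $U$ gives

$$\mathcal R\le(m\Gamma^2-1)\sin^2a+K\Gamma ,$$

which implies (15) for small $\eta$.

**Case $p=7$.** Direct differentiation gives

$$w''+w=\frac{\delta^2(1+\delta^2)}{w^3}.$$

Together with $|w'|\le1$ and $\delta\le w\le\sqrt2$, this yields

$$|w''|\le\frac4w,\qquad|\chi''|\le\frac{14\delta^2}{w^4}\le\frac{14\delta}{w^3},\qquad\chi^2\le\frac{\delta^3}{w^3}.$$

Take $U=\chi(y)g(x)\cos a-\beta w(y)$, where $\beta=1/(4\rho+4\kappa^2)$. Then

$$\begin{aligned}
\mathcal R&=-|\sin y|+\rho\beta w-K\chi g\cos a+\sin^2a\Big[\tfrac{\kappa^2}2\big(\chi''g\cos a-\beta w''\big)+m\chi^2g^2\Big]\\
&\le-|\sin y|+\frac w4+K\Gamma+\frac{\delta^2\sin^2a}{w^3}\Big[-\frac{\kappa^2\beta}2+\frac{7\kappa^2\Gamma}\delta+m\delta\Gamma^2\Big].
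\end{aligned}$$

By (14), the last bracket is negative for small $\eta$. Since $w\le\delta+|\sin y|$, we obtain (15).

**Conclusion.** By comparison, (14) and (15), a sufficiently small fixed $\eta$ gives

$$q\le\Gamma+\frac{\delta/4+C\sqrt\eta\,\delta}\rho\le\frac\delta{2\rho}.$$

With (13), the loss at $(x_0,0)$ is at least $(2/\pi-1/2)\,\delta/\rho$, for every initial action. This is at least $c\min\{1,m^{-1/p}\}$. Taking the larger of this bound and (12) proves the lower bound in (6). ∎
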